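\documentclass[reqno]{siamltex704}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\vq}{{\bf q}}
\newcommand{\bn}{{\bf n}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{Auxiliary space preconditioners for the weak Galerkin method under the maximum angle condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct auxiliary space preconditioners for the Raviart--Thomas and
Brezzi--Douglas--Marini weak Galerkin methods on conforming simplicial meshes
that need not be shape regular. The mesh is only required to satisfy the maximum
angle condition. The diffusion coefficient must have bounded contrast and
anisotropy within each element, but it may jump arbitrarily between elements.
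In two dimensions we combine a graph Laplacian with block tridiagonal solves
along chains of edges. The condition number is then bounded independently of the
mesh size, the aspect ratios, the jumps and the polynomial degree. In three
dimensions a graph Laplacian for Bernstein moments gives an explicit bound that
is independent of the mesh size, the aspect ratios and the jumps, but grows
exponentially with the degree. Both results hold for the original system and for
the reduced system on edges/faces.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or
polyhedron, and consider
\begin{equation}\label{eq:pde}
-\nabla\cdot(\mathbb A\nabla u)=f\quad\text{in }\Omega,\qquad
u=0\quad\text{on }\partial\Omega .
\end{equation}
Let $\T_h$ be a conforming simplicial mesh of $\Omega$. We assume that the matrix
$\mathbb A$ is symmetric and measurable, and that there are numbers $a_K>0$ and
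$\Lambda\ge1$ with
\begin{equation}\label{eq:coef}
a_K|\zeta|^2\le \zeta^T\mathbb A(x)\zeta\le\Lambda a_K|\zeta|^2
\qquad\text{for all }\zeta\in\mathbb R^d,\ x\in K,\ K\in\T_h .
\end{equation}
The numbers $a_K$ are unrestricted. Our only geometric assumption is that, for
some $\sigma>0$,
\begin{equation}\label{eq:mac}
\text{every $K\in\T_h$ has $d$ edges whose unit tangents satisfy }
|\det(\tau_1,\dots,\tau_d)|\ge\sigma .
\end{equation}
This is the maximum angle condition \cite{BA,Jamet}. For a triangle it says that
the sine of the largest angle is at least $\sigma$. For tetrahedra it holds when
the face angles and dihedral angles stay away from $\pi$; see \cite{AADL}. It
allows arbitrarily thin elements, as in boundary layer meshes, and any number of
elements around a vertex.

Chen, Wang, Wang and Ye \cite{CWWY} preconditioned the weak Galerkin
discretization \cite{WY} of \eqref{eq:pde} by a point smoother and the conforming
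linear element. They proved a condition number bound independent of the mesh size
on shape-regular, quasi-uniform meshes. Its constant depends on the shape
regularity, the polynomial degree and the global contrast of $\mathbb A$. The
dependence on the shape is real (Remark~\ref{rem:strip}), and our purpose is to
remove it together with the dependence on the contrast.

Let $l$ be the polynomial degree on edges/faces. Under \eqref{eq:coef} and
\eqref{eq:mac} we prove the following, for both the original and the reduced
system.
\begin{itemize}
\item For $d=2$ there are additive and multiplicative preconditioners whose
condition numbers are bounded in terms of $\sigma$ and $\Lambda$ alone
(Theorem~\ref{thm:2d}). The auxiliary problem is a graph Laplacian with
$O(\log(l+2))$ unknowns per edge. After a setup phase, applying the preconditioner
to the reduced system costs $O((l+1)^2)$ operations per triangle, the same order
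as a product with the assembled reduced matrix.
\item For $d=3$ there is a preconditioner, again based on a graph Laplacian, whose
condition number is at most $18\Lambda\sigma^{-2}\binom{2l+3}{l}$ when the
auxiliary problem is solved exactly (Theorem~\ref{thm:3d}). We do not obtain a
bound uniform in the degree in this case.
\end{itemize}

Li and Xie \cite{LiXie} removed quasi-uniformity from the result of \cite{CWWY},
keeping shape regularity and a fixed degree. On shape-regular meshes, bounds
uniform in the degree are known for conforming elements \cite{SMPZ}, and
polylogarithmic bounds are known for hybrid discontinuous Galerkin methods
\cite{SL}. Jumping coefficients are treated for discontinuous Galerkin methods in
\cite{AHZZ}. Recently Li and Zheng \cite{LiZheng} obtained bounds uniform in degree
and contrast for conforming and Nitsche discretizations, on shape-regular meshes
and under local conditions on the coefficient or the degrees. For anisotropic
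meshes, Toselli and Vasseur \cite{TV} proved bounds that are independent of the
aspect ratio and polylogarithmic in the degree, for conforming tensor-product
elements on boundary layer meshes. We know of no earlier bound for the weak
Galerkin method that is uniform in degree, aspect ratio and jumps on general
triangulations satisfying \eqref{eq:mac}.

Our construction uses several known ideas. The framework is the auxiliary space
method of Xu \cite{Xu}. Approximating element matrices by graph Laplacians goes
back to \cite{BHV,ACST}. Relaxation along lines of strong coupling is a classical
remedy for anisotropy; see \cite{Mav} for unstructured meshes. We work in
collapsed coordinates \cite{Dubiner}, and we use a cut-off that does not raise
polynomial degrees, as does the bubble transform \cite{FW}. The main new step is
the construction of transfer operators that act on one edge at a time and are
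stable on each triangle, uniformly in its aspect ratio and in the degree. Since
all estimates hold element by element, they can be summed with arbitrary weights
$a_K$.

Section~\ref{sec:wg} recalls the weak Galerkin scheme and its reduced system.
Section~\ref{sec:aux} gives the auxiliary space framework. Triangular meshes are
treated in Section~\ref{sec:2d} and tetrahedral meshes in Section~\ref{sec:3d}.
Section~\ref{sec:rem} discusses the assumptions.

\section{A weak Galerkin finite element scheme}\label{sec:wg}
We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of
$L^2(D)$, and $P_k(D)$ for the polynomials of degree at most $k$, with
$P_{-1}=\{0\}$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only
on $\sigma$ and $\Lambda$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

Fix $j\ge0$. The Raviart--Thomas (RT) scheme uses $l=j$ and
$G(K)=[P_j(K)]^d+{\bf x}P_j(K)$. The Brezzi--Douglas--Marini (BDM) scheme uses
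$l=j+1$ and $G(K)=[P_{j+1}(K)]^d$. The space $V_h$ consists of the pairs
$v=\{v_0,v_b\}$ such that $v_0\in P_j(K)$ on each element, $v_b\in P_l(F)$ on each
edge/face $F$, and $v_b=0$ on $\partial\Omega$. The weak gradient
$\nabla_wv|_K\in G(K)$ is defined by
\begin{equation}\label{eq:wgrad}
(\nabla_wv,\vq)_K=-(v_0,\nabla\cdot\vq)_K+\langle v_b,\vq\cdot\bn\rangle_{\partial K}
\qquad\text{for all }\vq\in G(K).
\end{equation}
The scheme seeks $u_h\in V_h$ with
\begin{equation}\label{eq:wg}
a_h(u_h,v):=(\mathbb A\nabla_wu_h,\nabla_wv)_\Omega=(f,v_0)_\Omega
\qquad\text{for all }v\in V_h .
\end{equation}
The form $a_h$ is symmetric positive definite \cite{WY}. We denote its matrix
by $A$.

Let $V_0$ be the subspace where $v_b=0$, and let $V_b$ be the space of boundary
components $v_b$. For $\mu\in V_b$, let $H\mu=\{v_0,\mu\}$ be the extension of
least energy. It is computed element by element, and $V_h=V_0\oplus HV_b$ is an
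$a_h$-orthogonal sum. The reduced system has the matrix $A_r=H^tAH$. Its quadratic
form is
\[
\|\mu\|_{A_r}^2=\sum_{K\in\T_h}A_{r,K}(\mu),\qquad
A_{r,K}(\mu)=\min_{v_0\in P_j(K)}
(\mathbb A\nabla_w\{v_0,\mu\},\nabla_w\{v_0,\mu\})_K .
\]
Define
\begin{equation}\label{eq:SK}
S_K(\mu)=\sup\Big\{\frac{\langle\mu,\vq\cdot\bn\rangle_{\partial K}^2}{\|\vq\|_K^2}:\
0\ne\vq\in[P_l(K)]^d,\ \nabla\cdot\vq=0\Big\}.
\end{equation}

\begin{lemma}\label{lem:SK}
For both schemes, $S_K(\mu)=\min_{v_0}\|\nabla_w\{v_0,\mu\}\|_K^2$. The same
identity holds for every $l\ge0$ if \eqref{eq:wgrad} is used with
$G(K)=[P_l(K)]^d$ and $v_0\in P_{l-1}(K)$. In particular,
\begin{equation}\label{eq:SKequiv}
a_KS_K(\mu)\le A_{r,K}(\mu)\le\Lambda a_KS_K(\mu).
\end{equation}
\end{lemma}
\begin{proof}
In each case, the divergence-free fields of $G(K)$ are exactly those in
\eqref{eq:SK}. The map $v_0\mapsto-\nabla_w\{v_0,0\}$ is the adjoint of the
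divergence, so its range is the orthogonal complement of these fields in $G(K)$.
The minimum is therefore the squared norm of the projection of
$\nabla_w\{0,\mu\}$ onto the divergence-free fields, which is $S_K(\mu)$. Now
\eqref{eq:SKequiv} follows from \eqref{eq:coef}.
\end{proof}

\section{Auxiliary space preconditioners}\label{sec:aux}
Let $\cV_h$ be an auxiliary space with a symmetric positive definite matrix $\cA$,
and let $\Pi:\cV_h\to V_b$ be a prolongation. Let $\cB$ be a symmetric auxiliary
solver with
\begin{equation}\label{eq:cB}
b_0\cA^{-1}\le\cB\le b_1\cA^{-1},\qquad 0<b_0\le1\le b_1 .
\end{equation}
The smoother $R$ is either zero, or symmetric positive definite with
$R\le A_r^{-1}$. The preconditioners for the reduced system are
\begin{align}
&\text{Additive}&&B_r=R+\Pi\cB\Pi^t,\label{eq:add}\\
&\text{Multiplicative}&&I-B_rA_r=(I-RA_r)(I-\Pi\cB\Pi^tA_r)(I-RA_r).\label{eq:mul}
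\end{align}
For the original system we use
\begin{equation}\label{eq:full}
B=A_0^{-1}+HB_rH^t,
\end{equation}
where $A_0^{-1}$ stands for the exact, elementwise solver on $V_0$. The next
statement is a form of the auxiliary space theorem of \cite{Xu}.

\begin{theorem}\label{thm:abs}
Suppose that there are $C_1,C_2\ge1$ and a linear map $P:V_b\to\cV_h$ such that,
for all $u\in\cV_h$ and $\mu\in V_b$,
\begin{equation}\label{eq:hyp}
\|\Pi u\|_{A_r}^2\le C_1\|u\|_{\cA}^2,\qquad
\|\mu-\Pi P\mu\|_{R^{-1}}^2+\|P\mu\|_{\cA}^2\le C_2\|\mu\|_{A_r}^2 .
\end{equation}
If $R=0$, we require $\Pi P=I$ and omit the term with $R^{-1}$. Then $B_r$ and $B$
are symmetric positive definite, and
\[
\kappa(B_rA_r),\ \kappa(BA)\le 2(1+b_1C_1)^2C_2/b_0 .
\]
If $R=0$, the bound improves to $C_1C_2b_1/b_0$.
\end{theorem}
\begin{proof}
The operators $X=RA_r$ and $Y=\Pi\cB\Pi^tA_r$ are self-adjoint in the $A_r$ inner
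product. They satisfy $0\le X\le I$ and $0\le Y\le b_1C_1I$. For \eqref{eq:add} we
have the standard identity
\[
\|\mu\|_{B_r^{-1}}^2=\min_{\eta+\Pi u=\mu}
\big(\|\eta\|_{R^{-1}}^2+\|u\|_{\cB^{-1}}^2\big),
\]
with $\eta=0$ if $R=0$. Choosing $u=P\mu$ gives $X+Y\ge(b_0/C_2)I$.

For \eqref{eq:mul}, $B_rA_r=2X-X^2+(I-X)Y(I-X)\le(1+b_1C_1)I$. Moreover,
\[
Y\le2(I-X)Y(I-X)+2XYX\le 2(I-X)Y(I-X)+2b_1C_1X .
\]
Since $X\le 2X-X^2$, it follows that $X+Y\le2(1+b_1C_1)B_rA_r$.

Finally, $BA$ is the identity on $V_0$ and is similar to $B_rA_r$ on $HV_b$. All
the spectral intervals found above contain $1$, so they apply to $BA$ as well.
\end{proof}

\begin{remark}\label{rem:solver}
Our auxiliary matrices are weighted graph Laplacians with Dirichlet conditions,
so they are symmetric and diagonally dominant. By
\cite[Theorem~1.3]{KLPSS}, every such matrix of order $N$ has an approximate
Cholesky factorization with $O(N)$ nonzero entries. It can be computed in
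polynomial time and gives \eqref{eq:cB} with $b_0=e^{-3/4}$ and $b_1=e^{3/4}$.
Thus a solver $\cB$ that is applied in $O(N)$ operations is available for all
weights.
\end{remark}

\section{A preconditioner on triangular meshes}\label{sec:2d}
In this section $d=2$. Set
\[
n=l+1,\qquad L=\max\{0,\lfloor\log_2n\rfloor-1\}.
\]
Then $n<2^{L+2}$, and $2^{L+1}\le n$ if $L\ge1$.

\subsection{Polynomials on an edge}
Here integrals and norms are taken over $(0,1)$. Let $p_k$ be the Legendre
polynomial of degree $k$ on $[0,1]$ with $p_k(0)=1$, and let
$\phi_k=(p_k+p_{k+1})/2$. We use the following classical facts \cite{Szego}. One
has $|p_k|\le1$, $|p_k'(0)|=k(k+1)$, $\phi_k(0)=1$ and $\phi_k(1)=0$. The
polynomial $-\phi_k'=\sum_{k'\le k}(2k'+1)p_{k'}$ represents evaluation at $0$ on
$P_k$. Furthermore,
\begin{align}
\int p_kp_{k'}&=\frac{\delta_{kk'}}{2k+1},&
\int x(1-x)p_k'p_{k'}'&=\frac{k(k+1)}{2k+1}\,\delta_{kk'},\label{eq:leg}\\
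\int\frac{\phi_k\phi_{k'}}{1-x}&=\frac{\delta_{kk'}}{2k+2},&
\int x\,\phi_k'\phi_{k'}'&=\frac{k+1}{2}\,\delta_{kk'} .\label{eq:jac}
\end{align}
The last two are the orthogonality relations of the Jacobi polynomials for the
weights $1-x$ and $x$.

For $0\le i\le L$ define
\[
r_i=4^{-i}\sum_{k<2^i}(2k+1)p_k,\qquad \rho_i=(1-x)r_i .
\]
Then $r_0=1$, $|r_i|\le1$, $r_i(0)=\rho_i(0)=1$, $\rho_i(1)=0$ and
$\deg\rho_i=2^i$. One may think of these polynomials as layers of width $4^{-i}$
at $x=0$.

\begin{lemma}\label{lem:synth}
Let $g=\sum_ic_ir_i$. Then
\[
\|g\|^2\lesssim\sum_i4^{-i}c_i^2,\qquad
\|g'\|^2\lesssim\sum_i4^{i}c_i^2,\qquad
\int x(1-x)|g'|^2\lesssim\sum_ic_i^2 .
\]
The same bounds hold for $g=\sum_ic_i\rho_i$, even with the weight $x$ in place of
$x(1-x)$.
\end{lemma}
\begin{proof}
Let $i\le i'$. By \eqref{eq:leg},
\[
\int r_ir_{i'}=4^{-i'},\qquad 0\le\int x(1-x)r_i'r_{i'}'\le4^{i-i'} .
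\]
For $k<2^i$, integration by parts and the reproducing property give
\[
\Big|\int r_i'p_k\Big|=\big|r_i(1)p_k(1)-1-4^{-i}p_k'(0)\big|\le3 .
\]
Parseval's identity then yields $|\int r_i'r_{i'}'|\le9\cdot4^i$. After diagonal
scaling by the weights in the statement, each of the three Gram matrices has
entries $O(2^{-|i-i'|})$, and so has bounded norm. The bounds for $\rho_i$ follow
from $\rho_i'=(1-x)r_i'-r_i$.
\end{proof}

For $0\le i<L$ let $I_i=\{k:2^{i+1}\le k+1<2^{i+2}\}$, and put
\[
\pi_i=2^{-i-1}\sum_{k\in I_i}\phi_k\in P_l .
\]
For $g\in P_n$ define
\[
t_i(g)=g(0)+\int g'\pi_i\quad(0\le i<L),\qquad t_L(g)=g(0),\qquad t_{-1}(g)=0,
\]
and $\Delta t_i=t_i-t_{i-1}$. If $g=\sum_kg_kp_k$, then
\begin{equation}\label{eq:partial}
g(0)+\int g'\phi_k=-\int g\phi_k'=\sum_{k'\le k}g_{k'} .
\end{equation}
Thus $t_i(g)$ is a de la Vall\'ee Poussin mean of the Legendre series at $x=0$. In
particular, $t_i(g)=g(0)$ whenever $\deg g<2^{i+1}$.

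\begin{lemma}\label{lem:anal}
For $g\in P_n$ and $t_i=t_i(g)$,
\begin{align}
\sum_{i=0}^L4^{-i}t_i^2&\lesssim\|g\|^2,\label{eq:ta}\\
\sum_{i=0}^L4^{i}(t_i-g(0))^2&\lesssim\int(1-x)|g'|^2,\label{eq:tb}\\
\sum_{i=1}^L(\Delta t_i)^2&\lesssim\int x(1-x)|g'|^2,\label{eq:tc}\\
\sum_{i=0}^Lt_i^2&\lesssim\int g^2/x\qquad\text{if }g(0)=0.\label{eq:td}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:partial} and $n<2^{L+2}$,
\[
|t_i|\le\sum_{k<2^{i+2}}|g_k|\quad(0\le i\le L),\qquad
|\Delta t_i|\le\sum_{2^i\le k<2^{i+2}}|g_k|\quad(1\le i\le L).
\]
Let $g^{(\nu)}$ be the part of the Legendre series with
$2^\nu\le k+1<2^{\nu+1}$. The first inequality gives
$2^{-i}|t_i|\lesssim\sum_{\nu\le i+2}2^{\nu-i}\|g^{(\nu)}\|$. Young's inequality
for convolutions then gives \eqref{eq:ta}. The second gives
$(\Delta t_i)^2\lesssim\sum_{2^i\le k<2^{i+2}}kg_k^2$, and \eqref{eq:tc} follows
from \eqref{eq:leg}.

For $i<L$, the Cauchy--Schwarz inequality and \eqref{eq:partial} give
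\[
4^i(t_i-g(0))^2\lesssim\sum_{k\in I_i}(k+1)\Big(\int g'\phi_k\Big)^2,\qquad
t_i^2\lesssim\sum_{k\in I_i}\frac1{k+1}\Big(\int g\phi_k'\Big)^2 .
\]
The sets $I_i$ are disjoint. Hence Bessel's inequality for the two systems in
\eqref{eq:jac} gives \eqref{eq:tb} and \eqref{eq:td}.
\end{proof}

Let $F$ be an edge and $z$ one of its endpoints. Denote by $x_z\in[0,1]$ the
affine parameter on $F$ that vanishes at $z$, and by $t_{z,i}$ the functional
$t_i$ in this parameter. For $g\in P_n(F)$ set
\begin{equation}\label{eq:J}
\cJ g=\sum_z\sum_{i=0}^L\Delta t_{z,i}(g)\,\rho_i(x_z),
\end{equation}
where $z$ runs over both endpoints.

\begin{lemma}\label{lem:J}
The operator $\cJ$ preserves endpoint values and maps $P_k$ into $P_k$ for every
$k\le n$. For $g\in P_n$, one has $\|\cJ g\|\lesssim\|g\|$ and
$\|(\cJ g)'\|\lesssim\|g'\|$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:J}, Lemma~\ref{lem:synth} and
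\eqref{eq:ta}. Summation by parts gives
\[
\cJ g=\sum_zg(z)(1-x_z)+\sum_z\sum_{i<L}\big(t_{z,i}(g)-g(z)\big)(\rho_i-\rho_{i+1})(x_z).
\]
The first sum is the linear interpolant of $g$, and the other terms vanish at both
endpoints. The term with index $i$ has degree at most $2^{i+1}$, and its
coefficient is zero if $\deg g<2^{i+1}$. So degrees are not raised. The second
bound follows from this formula, Lemma~\ref{lem:synth} and \eqref{eq:tb}.
\end{proof}

\subsection{Construction of the preconditioner}
The auxiliary graph has a node $(F,z,i)$ for every edge $F$, every endpoint $z$ of
$F$ and every $0\le i\le L$. The two nodes of $F$ with $i=0$ are identified, and we
also write $u_{F,0}$ for the value there. The space $\cV_h$ consists of the
functions on the nodes that vanish at all nodes of boundary edges. Define
\begin{align}
(P\mu)_{F,z,i}&=-\int_0^1\mu\,\rho_i'(x_z)\,dx_z,\label{eq:P}\\
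(\Pi u)|_F&=u_{F,0}+\sum_z\sum_{i<L}(u_{F,z,i+1}-u_{F,z,i})\,\pi_i(x_z).\label{eq:Pi}
\end{align}
For $i=0$, \eqref{eq:P} is the mean of $\mu$ over $F$, so it does not depend on
$z$. Let $F$ run from $z$ to $z'$, let $x=x_z$, and let $g\in P_n(F)$. The
definition of $t_i$ and summation by parts give
\begin{equation}\label{eq:Pidual}
\int_0^1(\Pi u)g'\,dx=\sum_{i=0}^L\Delta t_{z',i}(g)\,u_{F,z',i}
-\sum_{i=0}^L\Delta t_{z,i}(g)\,u_{F,z,i}.
\end{equation}
Taking $u=P\mu$ and comparing with \eqref{eq:J}, we obtain
\begin{equation}\label{eq:Jdual}
\int_0^1(\Pi P\mu)g'\,dx=\int_0^1\mu\,(\cJ g)'\,dx .
\end{equation}

Next we define the links of the graph. Label the vertices $z_0,z_1,z_2$ of a
triangle $K$ so that $z_1z_2$ is a shortest edge. Let $F_a$ be the edge opposite
$z_a$ and let $\lambda_a$ be the barycentric coordinate of $z_a$. We call $F_0$ the
short edge and $F_1,F_2$ the long edges. Let $h_{\min}$ and $h_{\max}$ be the
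smallest and largest edge lengths. Define the integer $m\ge0$ and the number
$\eps$ by
\[
\eps=4^{-m}\le h_{\min}/h_{\max}<4\eps .
\]

The \emph{staircase with offset $m$} is the sequence $(i_\nu,i_\nu')$,
$0\le\nu\le2L$, from $(0,0)$ to $(L,L)$ obtained by the following rule. From
$(i,i')$, raise $i$ by one if $i<L$ and $i-i'\le m$. Otherwise raise $i'$ by one.
Along the staircase, $0\le i-i'\le m+1$.

The triangle $K$ contributes five families of links.
\begin{itemize}
\item For each vertex $c$ of $K$, let $F,F'$ be the edges of $K$ at $c$. If
$c\ne z_0$, take $F'=F_0$ and the staircase with offset $m$. If $c=z_0$, take
$(F,F')=(F_1,F_2)$ and the staircase with offset $0$. For each $\nu$, link
$(F,c,i_\nu)$ to $(F',c,i_\nu')$ with weight $w_\nu=\eps4^{i_\nu-i_\nu'}$.
\item For $0\le i\le L$, link $(F_1,z_0,i)$ to $(F_2,z_0,i)$ with weight
$\eps^{-1}$.
\item For $0\le i\le L$, link $(F_1,z_2,i)$ to $(F_2,z_1,i)$ with weight
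$\eps^{-1}4^{-i}$.
\end{itemize}
Let $\cA_K(u)$ be the sum over these links of the weight times the squared
difference of $u$, and set
\begin{equation}\label{eq:cA2}
\|u\|_{\cA}^2=\sum_{K\in\T_h}a_K\cA_K(u).
\end{equation}
The links of $K$ connect all nodes of its three edges. Hence $\cA$ is a positive
definite graph Laplacian with Dirichlet conditions.

It remains to define the smoother. On $\partial K$ write
$\mu=\mu^{\rm short}+\mu^{\rm long}$, where the two parts are supported on $F_0$
and on $F_1\cup F_2$. Define $D$ and $R$ by
\begin{equation}\label{eq:D}
\|\mu\|_D^2=\sum_{K\in\T_h}\big(A_{r,K}(\mu^{\rm short})+A_{r,K}(\mu^{\rm long})\big),
\qquad R=(2D)^{-1}.
\end{equation}
The triangle inequality gives $A_r\le2D$, so $R\le A_r^{-1}$. The matrix $D$
couples two different edges only if they are the long edges of one triangle. An
edge lies in at most two triangles, so the edges fall into disjoint paths and
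cycles. On each of these chains, $D$ is block tridiagonal or cyclic block
tridiagonal, with blocks of order $n$.

\subsection{Estimates on a triangle}
The divergence-free fields in $[P_l(K)]^2$ are the rotated gradients of
polynomials of degree $n$. Writing $\partial_\tau$ for the tangential derivative
along $\partial K$, we therefore have
\begin{equation}\label{eq:stream}
S_K(\mu)=\sup_{\psi\in P_n(K),\ \nabla\psi\ne0}
\frac{\langle\mu,\partial_\tau\psi\rangle_{\partial K}^2}{\|\nabla\psi\|_K^2}.
\end{equation}
Introduce the collapsed coordinates $s=\lambda_1+\lambda_2$ and
$\xi=\lambda_2/s$. A point of $K$ is then $z_0+s\,{\bf t}(\xi)$, where
${\bf t}(\xi)=(1-\xi)(z_1-z_0)+\xi(z_2-z_0)$.

The vectors $(z_2-z_1)/h_{\min}$ and ${\bf t}(\xi)/h_{\max}$ have length at most
one. By \eqref{eq:mac}, their determinant has modulus
$2|K|/(h_{\min}h_{\max})\ge\sigma/2$. Thus, for each $\xi\in[0,1]$,
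\begin{equation}\label{eq:dirs}
|K|\,|\nabla\psi|^2\approx\eps^{-1}|(z_2-z_1)\cdot\nabla\psi|^2
+\eps\,|{\bf t}(\xi)\cdot\nabla\psi|^2 .
\end{equation}
Since the area element is $2|K|s\,ds\,d\xi$, this gives
\begin{equation}\label{eq:E}
\|\nabla\psi\|_K^2\approx E(\psi):=\int_0^1\!\!\int_0^1
\big(\eps^{-1}s^{-1}\psi_\xi^2+\eps s\,\psi_s^2\big)\,ds\,d\xi .
\end{equation}

\begin{lemma}\label{lem:P}
For all $\mu\in V_b$, $\cA_K(P\mu)\lesssim S_K(\mu)$.
\end{lemma}
\begin{proof}
Consider one of the five families. Let $w_\nu$ be its weights and $\delta_\nu$ the
differences of $P\mu$ across its links. We shall find $\psi_\nu\in P_n(K)$ such
that
\begin{equation}\label{eq:bessel}
\langle\mu,\partial_\tau\psi_\nu\rangle_{\partial K}=\pm\delta_\nu,\qquad
\Big\|\nabla\sum_\nu c_\nu\psi_\nu\Big\|_K^2\lesssim\sum_\nu c_\nu^2/w_\nu
\quad\text{for all }(c_\nu).
\end{equation}
Choosing $c_\nu=\pm w_\nu\delta_\nu$ in \eqref{eq:stream} then gives
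$\sum_\nu w_\nu\delta_\nu^2\lesssim S_K(\mu)$.

For the last two families take $\psi_i=\rho_i(s)$ and $\psi_i=\rho_i(1-s)$,
respectively. These functions are constant on $F_0$ and do not depend on $\xi$.
So \eqref{eq:bessel} follows from \eqref{eq:P}, \eqref{eq:E} and
Lemma~\ref{lem:synth}.

For the staircase at a vertex $c$, let $y$ and $x$ be the barycentric coordinates
of the other endpoints of $F$ and $F'$, respectively. Take
\[
\psi_\nu=(1-x-y)\,r_{i_\nu}(y)\,r_{i_\nu'}(x).
\]
Its degree is at most $2^{L+1}-1\le n$. Its traces are $\rho_{i_\nu}$ on $F$,
$\rho_{i_\nu'}$ on $F'$, and zero on the third edge. This gives the first part of
\eqref{eq:bessel}.

Let $\psi=\sum_\nu c_\nu\psi_\nu$. Integrate over the unit square, which contains
the triangle in the coordinates $(x,y)$. Applying Lemma~\ref{lem:synth} in each
variable, we get
\[
\iint\psi_x^2\lesssim\sum_\nu4^{i_\nu'-i_\nu}c_\nu^2,\qquad
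\iint\psi_y^2\lesssim\sum_\nu4^{i_\nu-i_\nu'}c_\nu^2 .
\]
If $c\ne z_0$, then \eqref{eq:dirs} with $\xi=0$ or $\xi=1$ gives
\[
\|\nabla\psi\|_K^2\lesssim\iint(\eps^{-1}\psi_x^2+\eps\psi_y^2)
\lesssim\sum_\nu(w_\nu^{-1}+w_\nu)c_\nu^2 .
\]
This suffices because $w_\nu\le4$. If $c=z_0$, then $0\le i_\nu-i_\nu'\le1$ and
$w_\nu\approx\eps$. In this case we use
$\|\nabla\psi\|_K^2\lesssim\eps^{-1}\iint(\psi_x^2+\psi_y^2)$.
\end{proof}

\begin{lemma}\label{lem:Pi}
For all $u\in\cV_h$, $S_K(\Pi u)\lesssim\cA_K(u)$.
\end{lemma}
\begin{proof}
By \eqref{eq:stream} and \eqref{eq:E}, we must show that
\begin{equation}\label{eq:goal}
\langle\Pi u,\partial_\tau\psi\rangle_{\partial K}^2\lesssim\cA_K(u)E(\psi)
\qquad\text{for all }\psi\in P_n(K).
\end{equation}
Write $\psi=\bar\psi+\tilde\psi$ with $\bar\psi(s)=\int_0^1\psi\,d\xi$. Both parts
belong to $P_n(K)$, and $E(\psi)=E(\bar\psi)+E(\tilde\psi)$. We treat them
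separately.

\emph{Step 1: the part $\bar\psi$.} After subtracting a constant, we may assume
$\int_0^1\bar\psi\,ds=0$. Then \eqref{eq:leg} gives
$\|\bar\psi\|^2\lesssim\int s(1-s)|\bar\psi'|^2$. The short edge does not
contribute to the left side of \eqref{eq:goal}. Let $\beta_i$ and $\beta_i'$ be
the values of $\Delta t_i(\bar\psi)$ taken from the ends $s=0$ and $s=1$,
respectively. By \eqref{eq:Pidual},
\[
\pm\langle\Pi u,\partial_\tau\bar\psi\rangle_{\partial K}
=\sum_i\beta_i(u_{F_1,z_0,i}-u_{F_2,z_0,i})
-\sum_i\beta_i'(u_{F_1,z_2,i}-u_{F_2,z_1,i}).
\]
Use \eqref{eq:ta} for $i=0$, and \eqref{eq:tc} and \eqref{eq:tb} for $i\ge1$. This
gives
\[
\eps\sum_i\big(\beta_i^2+4^i(\beta_i')^2\big)\lesssim
\eps\int_0^1s|\bar\psi'|^2\,ds=E(\bar\psi).
\]
The Cauchy--Schwarz inequality with the weights of the last two families proves
\eqref{eq:goal} for $\bar\psi$.

\emph{Step 2: rearranging the terms for $\tilde\psi$.} Apply \eqref{eq:Pidual} to
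$\tilde\psi$ on the three edges and collect the terms by vertices. With the
notation $t_{F,i}=t_{c,i}(\tilde\psi|_F)$, the vertex $c$ contributes, up to sign,
\begin{equation}\label{eq:corner}
\sum_{i=0}^L\Delta t_{F,i}\,u_{F,c,i}-\sum_{i=0}^L\Delta t_{F',i}\,u_{F',c,i}.
\end{equation}
Follow the staircase at $c$. For $0\le\nu<2L$ put
\[
\gamma_\nu=\begin{cases}
t_{F,i_\nu}&\text{if the step from $\nu$ to $\nu+1$ raises $i$},\\
t_{F',i_\nu'}&\text{if it raises $i'$}.
\end{cases}
\]
Put also $\gamma_{-1}=0$ and $\gamma_{2L}=\tilde\psi(c)=t_{F,L}=t_{F',L}$. The
increments $\gamma_\nu-\gamma_{\nu-1}$ with $i_\nu=i$ sum to $\Delta t_{F,i}$, and
those with $i_\nu'=i$ sum to $\Delta t_{F',i}$. Hence \eqref{eq:corner} equals
\[
\sum_{\nu=0}^{2L}(\gamma_\nu-\gamma_{\nu-1})(u_{F,c,i_\nu}-u_{F',c,i_\nu'}).
\]
It remains to prove, at each vertex, that
\begin{equation}\label{eq:flow}
\sum_{\nu=0}^{2L}(\gamma_\nu-\gamma_{\nu-1})^2/w_\nu\lesssim E(\tilde\psi).
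\end{equation}

\emph{Step 3: the vertex $z_0$.} For each $s$, the function $\tilde\psi(s,\cdot)$
has mean zero. So $\tilde\psi(z_0)=0$ and
$\max_\xi\tilde\psi^2\le\int_0^1\tilde\psi_\xi^2\,d\xi$. Apply \eqref{eq:td} on the
two long edges to get
$\sum_\nu\gamma_\nu^2\lesssim\iint s^{-1}\tilde\psi_\xi^2$. Since $w_\nu\ge\eps$,
this proves \eqref{eq:flow}.

\emph{Step 4: the vertices $z_1$ and $z_2$.} By symmetry, let $c=z_1$. Regard
$\tilde\psi$ as a function $g$ of $y=1-s$ and $x=\xi$ on the unit square. It has
degree at most $n$ in each variable and mean zero in $x$. Let $T_{ii'}$ be the
result of applying $t_i$ in $y$ and $t_{i'}$ in $x$ to $g$. Then $T_{iL}=t_{F,i}$
and $T_{Li'}=t_{F',i'}$. Put $w_{ii'}=\eps4^{i-i'}$.

For fixed $i$, let $g_i(x)$ be the result of applying $t_i$ in $y$ alone. It has
mean zero. By \eqref{eq:tb}, \eqref{eq:ta} and the Poincar\'e inequality,
\[
T_{i0}^2+\sum_{i'}4^{i'}(T_{ii'}-T_{iL})^2\lesssim\|g_i'\|^2 .
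\]
Multiply by $\eps^{-1}4^{-i}$, sum over $i$, and use \eqref{eq:ta} in $y$. This
yields
\begin{equation}\label{eq:I}
\sum_i\frac{T_{i0}^2}{w_{i0}}+\sum_{i,i'}\frac{(T_{ii'}-T_{iL})^2}{w_{ii'}}
\lesssim\eps^{-1}\iint g_x^2\le E(\tilde\psi).
\end{equation}
In the same way, \eqref{eq:tb} in $y$ and \eqref{eq:ta} in $x$ yield
\begin{equation}\label{eq:II}
\sum_{i,i'}w_{ii'}(T_{ii'}-T_{Li'})^2\lesssim\eps\iint(1-y)g_y^2\le E(\tilde\psi).
\end{equation}

Let $T_\nu=T_{i_\nu i_\nu'}$. Consecutive weights $w_\nu$ differ by a factor of
$4$, and $\gamma_{2L}=T_{2L}$. The term $T_0^2/w_0$ is bounded by \eqref{eq:I}. So
\eqref{eq:flow} follows once we bound the sums over $0\le\nu<2L$ of
\[
(\gamma_\nu-T_\nu)^2/w_\nu\qquad\text{and}\qquad(T_{\nu+1}-T_\nu)^2/w_\nu .
\]
Write $(i,i')=(i_\nu,i_\nu')$. There are two cases.
\begin{itemize}
\item The next step raises $i'$. Then $T_{\nu+1}-T_\nu$ is controlled by
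\eqref{eq:I}, by comparing both terms with $T_{iL}$. Also
$\gamma_\nu-T_\nu=T_{Li'}-T_{ii'}$. This is zero if $i=L$. If $i<L$, then
$i-i'=m+1$ and $w_\nu=4$, so \eqref{eq:II} applies.
\item The next step raises $i$. Then $\gamma_\nu-T_\nu=T_{iL}-T_{ii'}$ is
controlled by \eqref{eq:I}. If $i'=0$, then $T_\nu$ and $T_{\nu+1}$ are each
controlled by the first sum in \eqref{eq:I}. If $i'\ge1$, the staircase rule
forces $i-i'=m$, so $w_\nu=1$. Then \eqref{eq:II} controls $T_{\nu+1}-T_\nu$, by
comparing both terms with $T_{Li'}$.
\end{itemize}
Each term of \eqref{eq:I} and \eqref{eq:II} is used a bounded number of times.
This proves \eqref{eq:flow} and the lemma.
\end{proof}

The next lemma shows that the short edge can be decoupled once the auxiliary
component has been removed.

\begin{lemma}\label{lem:cut}
Let $\mu\in V_b$ and $\eta=\mu-\Pi P\mu$. Then
$S_K(\eta^{\rm short})\lesssim S_K(\mu)$.
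\end{lemma}
\begin{proof}
Let $\psi\in P_n(K)$. Expanding in homogeneous polynomials about $z_0$, we can
write $\psi=\sum_{k=0}^ns^kg_k(\xi)$ with $g_k\in P_k$. Conversely, every such sum
belongs to $P_n(K)$. Apply $I-\cJ$ in the variable $\xi$ and set
\[
\chi=\sum_{k=0}^ns^k\,\big((I-\cJ)g_k\big)(\xi).
\]
By Lemma~\ref{lem:J}, $\chi\in P_n(K)$ and $\chi$ vanishes on both long edges. For
each fixed $s$, apply the two bounds of that lemma to $\psi_s(s,\cdot)$ and
$\psi(s,\cdot)$, respectively. This gives $E(\chi)\lesssim E(\psi)$. By
\eqref{eq:Jdual},
\[
\langle\eta^{\rm short},\partial_\tau\psi\rangle_{\partial K}
=\langle\mu,\partial_\tau\chi\rangle_{F_0}
=\langle\mu,\partial_\tau\chi\rangle_{\partial K}.
\]
The square of the right side is $\lesssim S_K(\mu)E(\psi)$, and the claim follows
from \eqref{eq:stream} and \eqref{eq:E}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:2d}
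Let $d=2$, and assume \eqref{eq:coef} and \eqref{eq:mac}. Consider the RT or BDM
scheme of any degree. Define $\Pi$, $\cA$ and $R$ by \eqref{eq:Pi}, \eqref{eq:cA2}
and \eqref{eq:D}, and let $\cB$ satisfy \eqref{eq:cB}. Let $B_r$ be given by
\eqref{eq:add} or \eqref{eq:mul}, and $B$ by \eqref{eq:full}. Then $B_r$ and $B$
are symmetric positive definite, and
\[
\kappa(B_rA_r)\le C,\qquad\kappa(BA)\le C,
\]
where $C$ depends only on $\sigma$, $\Lambda$, $b_0$ and $b_1$.
\end{theorem}
\begin{proof}
Multiply the estimate of Lemma~\ref{lem:Pi} by $a_K$, sum over $K$, and use
\eqref{eq:SKequiv}. This gives $\|\Pi u\|_{A_r}\lesssim\|u\|_{\cA}$. In the same
way, Lemma~\ref{lem:P} gives $\|P\mu\|_{\cA}\lesssim\|\mu\|_{A_r}$.

Let $\eta=\mu-\Pi P\mu$. Since $S_K^{1/2}$ is a seminorm, these two lemmas also
give $S_K(\eta)\lesssim S_K(\mu)$. Together with Lemma~\ref{lem:cut}, this yields
\[
S_K(\eta^{\rm short})+S_K(\eta^{\rm long})\lesssim S_K(\mu).
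\]
Hence $\|\eta\|_{R^{-1}}^2=2\|\eta\|_D^2\lesssim\|\mu\|_{A_r}^2$. Both conditions
in \eqref{eq:hyp} hold with $C_1,C_2\lesssim1$, and Theorem~\ref{thm:abs} applies.
\end{proof}

\begin{remark}
Factoring $D$ along the chains takes $O(n^3)$ operations per edge, and applying
$R$ takes $O(n^2)$. The auxiliary graph has $2L+1$ nodes per edge and $8L+5$ links
per triangle. With the solver of Remark~\ref{rem:solver}, one application of $B_r$
therefore costs $O(n^2)$ operations per triangle. The preconditioner $B$ needs, in
addition, the elementwise solves in $A_0^{-1}$ and $H$. The operator $P$ is used
only in the analysis.
\end{remark}

\section{A preconditioner on tetrahedral meshes}\label{sec:3d}
The construction in this section is valid for $d=2$ and $d=3$, and it needs no
smoother for the reduced system. Let $z_0,\dots,z_d$ be the vertices of $K$, let
$F_a$ be the face opposite $z_a$, and let $e_0,\dots,e_d$ be the unit
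multi-indices. Write $\lambda^\alpha=\prod_a\lambda_a^{\alpha_a}$ and
$N_l=\binom{l+d}{d}$.

We attach to $K$ the nodes $\alpha-e_a$, where $\alpha\ge0$, $|\alpha|=l$ and
$0\le a\le d$. If $\alpha_a\ge1$, the node is interior to $K$. If $\alpha_a=0$, it
belongs to $F_a$ and is identified with the multi-index $\alpha$ on the vertices
of $F_a$. In this way, two elements with a common face share the nodes of that
face.

Given $v_0\in P_{l-1}(K)$ and $\mu\in P_l(F_a)$ on each face, define the Bernstein
moments
\begin{equation}\label{eq:mom}
u_\beta=\frac{\int_Kv_0\lambda^\beta}{\int_K\lambda^\beta}\quad(\beta\ge0,\ |\beta|=l-1),
\qquad
u_{\alpha-e_a}=\frac{\int_{F_a}\mu\lambda^\alpha}{\int_{F_a}\lambda^\alpha}\quad(\alpha_a=0).
\end{equation}
These numbers determine $v_0$ and $\mu$, and they can be prescribed arbitrarily.

Let $\cV_h$ be the space of functions on all nodes that vanish at the nodes of
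boundary faces. Let $\Pi u\in V_b$ be the function whose face moments are given by
$u$. Define
\begin{equation}\label{eq:cA3}
\begin{aligned}
\cA_K(u)&=\frac{(l+d)^2|K|}{N_l}\sum_{a<b}\ \sum_{|\alpha|=l}
\frac{(u_{\alpha-e_a}-u_{\alpha-e_b})^2}{|z_b-z_a|^2},\\
\|u\|_{\cA}^2&=\sum_{K\in\T_h}a_K\cA_K(u).
\end{aligned}
\end{equation}
The links of $K$ connect all its nodes, so $\cA$ is again a positive definite
graph Laplacian with Dirichlet conditions.

We use a result of Derriennic \cite{Der}. For $g\in P_l(K)$ put
$\hat g_\alpha=\int_Kg\lambda^\alpha/\int_K\lambda^\alpha$. The
Bernstein--Durrmeyer operator
\[
g\mapsto\sum_{|\alpha|=l}\hat g_\alpha\frac{l!}{\alpha!}\lambda^\alpha
\]
is self-adjoint on $P_l(K)$ in $L^2(K)$. Its eigenvalues are
$l!\,(l+d)!/((l-k)!\,(l+d+k)!)$ for $0\le k\le l$. Its quadratic form is
$(|K|/N_l)\sum_\alpha\hat g_\alpha^2$, and therefore
\begin{equation}\label{eq:durr}
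\binom{2l+d}{l}^{-1}\|g\|_K^2\le\frac{|K|}{N_l}\sum_{|\alpha|=l}\hat g_\alpha^2
\le\|g\|_K^2 .
\end{equation}

\begin{lemma}\label{lem:bern}
Let $u$ be given by \eqref{eq:mom}. Let ${\bf g}$ be the weak gradient of
$\{v_0,\mu\}$ defined by \eqref{eq:wgrad} with $G(K)=[P_l(K)]^d$. Then
\[
\frac{\sigma^2}{3}\binom{2l+d}{l}^{-1}\|{\bf g}\|_K^2\le\cA_K(u)
\le\frac{d(d+1)}2\|{\bf g}\|_K^2 .
\]
\end{lemma}
\begin{proof}
Test \eqref{eq:wgrad} with $\vq=\lambda^\alpha{\bf t}$, where ${\bf t}=z_b-z_a$. On
$F_c$ we have $\bn=-(d|K|/|F_c|)\nabla\lambda_c$. Hence
\[
\int_K({\bf g}\cdot{\bf t})\lambda^\alpha=-\sum_{c=0}^d({\bf t}\cdot\nabla\lambda_c)
\Big(\alpha_c\int_Kv_0\lambda^{\alpha-e_c}
+\frac{d|K|}{|F_c|}\int_{F_c}\mu\lambda^\alpha\Big).
\]
In the parentheses, only the first term is present if $\alpha_c\ge1$, and only the
second if $\alpha_c=0$. Recall that $\int_K\lambda^\alpha=|K|\,d!\,\alpha!/(l+d)!$,
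and that the analogous formula holds on $F_c$. In both cases the parentheses
therefore equal $(l+d)\,u_{\alpha-e_c}\int_K\lambda^\alpha$. Since
${\bf t}\cdot\nabla\lambda_c=\delta_{bc}-\delta_{ac}$, we obtain
\[
\widehat{({\bf g}\cdot{\bf t})}_\alpha=(l+d)(u_{\alpha-e_a}-u_{\alpha-e_b}).
\]
By \eqref{eq:durr}, $\cA_K(u)$ lies between $\binom{2l+d}{l}^{-1}$ and $1$ times
$\sum_{a<b}\|{\bf g}\cdot\tau_{ab}\|_K^2$, where $\tau_{ab}$ are the unit tangents
of the edges.

It remains to check that, for all $\zeta\in\mathbb R^d$,
\[
\frac{\sigma^2}3|\zeta|^2\le\sum_{a<b}(\zeta\cdot\tau_{ab})^2
\le\frac{d(d+1)}2|\zeta|^2 .
\]
The upper bound is clear. The squared singular values of the matrix in
\eqref{eq:mac} sum to $d$. So the product of the largest $d-1$ of them is at most
$(d/(d-1))^{d-1}<3$, and the smallest is at least $\sigma^2/3$.
\end{proof}

\begin{theorem}\label{thm:3d}
Let $d\in\{2,3\}$, and assume \eqref{eq:coef} and \eqref{eq:mac}. Consider the RT
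or BDM scheme with degree $l$ on edges/faces. Let $\Pi$ and $\cA$ be as in this
section, and let $\cB$ satisfy \eqref{eq:cB}. Put $B_r=\Pi\cB\Pi^t$ and define $B$
by \eqref{eq:full}. Then $B_r$ and $B$ are symmetric positive definite, and
\[
\kappa(B_rA_r),\ \kappa(BA)\le
\frac{3d(d+1)}2\,\frac{\Lambda}{\sigma^2}\binom{2l+d}{l}\frac{b_1}{b_0}.
\]
\end{theorem}
\begin{proof}
Given $u\in\cV_h$, let $v_0$ and $\mu=\Pi u$ have the moments $u$. By
Lemma~\ref{lem:SK}, $S_K(\mu)\le\|{\bf g}\|_K^2$. So Lemma~\ref{lem:bern} and
\eqref{eq:SKequiv} give the first inequality in \eqref{eq:hyp}, with
$C_1=3\Lambda\sigma^{-2}\binom{2l+d}{l}$.

Given $\mu\in V_b$, choose on each element the $v_0\in P_{l-1}(K)$ that minimizes
$\|{\bf g}\|_K$, and let $P\mu$ be the moments of $\{v_0,\mu\}$. Then
$\Pi P\mu=\mu$ and $\|{\bf g}\|_K^2=S_K(\mu)$. The second inequality in
\eqref{eq:hyp} therefore holds with $C_2=d(d+1)/2$. Now apply
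Theorem~\ref{thm:abs} with $R=0$.
\end{proof}

The auxiliary graph has $O((l+1)^d)$ nodes per element. For fixed $l$,
Remark~\ref{rem:solver} thus gives a preconditioner that is applied in time linear
in the number of elements. For $l=0$, \eqref{eq:cA3} is an elementwise Laplacian
approximation of the Crouzeix--Raviart matrix, of the kind studied in
\cite{BHV,ACST}.

\section{Remarks on the assumptions}\label{sec:rem}
\begin{remark}\label{rem:strip}
The preconditioner of \cite{CWWY} is not uniform under \eqref{eq:mac}. Take
$\mathbb A=I$ and $l=0$. Divide the unit square into $M$ equal vertical strips,
and cut each strip along a diagonal. Then $\sigma=1$. There are no interior
vertices, so the conforming linear space is trivial and only the smoother acts.
A triangle with values $\mu_1$ on its diagonal and $\mu_2$ on its vertical edge
contributes $2M(\mu_1-\mu_2)^2+2M^{-1}\mu_1^2$ to $\|\mu\|_{A_r}^2$. Let $\mu$
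interpolate $\sin\pi x$ at the midpoints of the interior edges. Its energy is
$O(1)$, while its squared norm for the diagonal of $A_r$ is of order $M^2$. The
Jacobi smoother therefore leaves a condition number of order at least $M^2$.
\end{remark}

\begin{remark}
Condition \eqref{eq:mac} cannot be dropped from the elementwise approximation by
graph Laplacians; compare \cite{ACST}. Let $l=0$, and let $K$ be an isosceles
triangle with a horizontal base and base angles $\theta<\pi/4$, so that
$\sigma=\sin2\theta$. Here $S_K(\mu)=|K|\,|{\bf g}|^2$ with ${\bf g}$ constant. A
graph Laplacian on the three edge values has the form
$\sum_{a<b}w_{ab}({\bf g}\cdot\tau_{ab})^2$ with $w_{ab}\ge0$. Its value at a
vertical unit vector is at most $\tan^2\theta$ times its value at a horizontal
one. Its condition number relative to $S_K$ is thus at least
$\cot^2\theta\ge\sigma^{-2}$, which matches the power of $\sigma$ in
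Lemma~\ref{lem:bern}. This does not exclude preconditioners of another kind.
\end{remark}

\begin{remark}
For the BDM scheme, strongly anisotropic coefficients can be included. Suppose
that $\mathbb A_K\le\mathbb A\le\Lambda\mathbb A_K$ on $K$, where $\mathbb A_K$ is
a constant symmetric positive definite matrix. Suppose also that the simplices
$\mathbb A_K^{-1/2}K$ satisfy \eqref{eq:mac}. The space $[P_l]^d$ is invariant
under the Piola transformation, so the BDM weak gradient transforms like a
gradient. Then \eqref{eq:SKequiv} holds with $S_K$ computed on
$\mathbb A_K^{-1/2}K$ and with $a_K=(\det\mathbb A_K)^{1/2}$. Our transfer
operators are affine invariant, and all estimates are elementwise. Hence
Theorems~\ref{thm:2d} and~\ref{thm:3d} remain true when lengths and volumes are
measured on these simplices.
\end{remark}

\end{document}
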